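# How Little Can a Learner Depend on One Source Domain?

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on several source domains should not hinge on any one of them. When one of $E$ domains is replaced, Structural Risk Minimization (SRM) tuned to excess risk $\alpha$ can move by order $1/(\alpha E)$, however large the number $N$ of samples per domain. We ask for the best stability that any equally accurate learner can have. For convex Lipschitz losses in a reproducing kernel Hilbert space, and domains within Jensen–Shannon distance $\rho$ of each other, the answer is $\Theta(\tau/(\alpha E))$, where

$$\tau=\min\left\{1,\ \alpha+\rho+\frac1{\sqrt N}+\sqrt{\frac{L}{N\ln\big(e+L/(N\rho^2)\big)}}\right\},\qquad L=\ln\frac{\rho}{\alpha},$$

and the last term is absent if $\rho\le\alpha$. The lower bound holds whenever $EN\ge\alpha^{-2}$, and we match it up to a constant once $E$ exceeds a fixed power of $1/\alpha$. No logarithm is needed for identical domains, but a factor $\sqrt{L/\ln L}$ is unavoidable at $\rho=N^{-1/2}$. A convex modification of SRM comes within $O(\sqrt{\ln(1/\alpha)})$ of the lower bound as soon as $EN\ge16\alpha^{-2}$.

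## 1 Introduction

In domain generalization (DG), data arrive in groups, such as hospitals or laboratories, and the model is deployed on a group that was never observed (Blanchard et al., 2011). A whole group may be corrupted or exchanged for another. Zheng (2026) therefore proposed to measure stability by replacing an entire domain of $N$ samples. That paper states a bound with leading term of order $1/(\lambda EN)$ for SRM with penalty factor $\lambda$. It also measures domain shift by the Jensen–Shannon (JS) distance and suggests a Group LASSO penalty across domains.

Can more samples within each domain really make a learner less dependent on any one domain? Zheng's definition keeps the hypothesis fixed. If the model is retrained, SRM gains nothing from $N$, since the replacement may consist of $N$ copies of one point. Another learner might do better by discounting domains that disagree with the rest. However, genuine domains also disagree, and discounting them introduces bias.

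We determine this trade-off (Theorem 4). We first prove a lower bound for all learners. We then show that a Group LASSO form of SRM nearly attains it. Finally, we attain it up to a constant by replacing each domain's average gradient with a bounded, nearly unbiased statistic. All bounds are dimension-free and allow nonsmooth losses, and stability holds on every training set. For similar domains, the gain over SRM is of order $\min\{\sqrt N,1/\alpha\}$.

## 2 Theoretical Results

### 2.1 Preliminaries

As in Zheng (2026), $\mathcal Z=\mathcal X\times\mathcal Y$ is countable. A training set is $D=(Z_1,\dots,Z_E)$, where $Z_i=(z_{i1},\dots,z_{iN})$ and $z_{ij}=(x_{ij},y_{ij})$. The samples are independent, with $z_{ij}\sim P_i$. The set $D^v$ is obtained by replacing $Z_v$ arbitrarily, and $d(D,D')$ counts the domains in which two sets differ. Let $d_{JS}$ be the square root of the JS divergence, with natural logarithms. A family $\mathbf P=(P_1,\dots,P_E)$ is *$\rho$-close* if $d_{JS}(P_i,P_{i'})\le\rho$ for all $i,i'$.

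Let $\mathcal H$ be a reproducing kernel Hilbert space with unit ball $\mathcal B$ and kernel satisfying $k(x,x)\le1$. Write $k_x=k(x,\cdot)$. The loss is $\ell(h,(x,y))=c(h(x),y)$, where $c(\cdot,y)$ is convex and 1-Lipschitz and $c(0,\cdot)$ is bounded. With $\operatorname{avg}_i=E^{-1}\sum_i$, put

$$\hat R_i(h)=\frac1N\sum_j\ell(h,z_{ij}),\qquad \hat R=\operatorname{avg}_i\hat R_i,\qquad R(h)=\operatorname{avg}_i\mathbb E_{P_i}\ell(h,z),\qquad R^*=\min_{\mathcal B}R.$$

SRM returns $\hat h=\arg\min_{\mathcal B}\{\hat R(h)+\lambda\|h\|^2\}$.

Throughout, $0<\alpha\le1/4$ and $0\le\rho\le1$. The letter $C$ and the symbols $\gtrsim,\asymp$ refer to universal constants. If $\rho>\alpha$, set

$$L=\ln\frac\rho\alpha,\qquad\Lambda=\ln\Big(e+\frac L{N\rho^2}\Big),\qquad\zeta=\sqrt{\frac L{N\Lambda}}.$$

Otherwise set $\zeta=0$. Let $\tau=\min\{1,\alpha+\rho+N^{-1/2}+\zeta\}$. For $\rho>\alpha$ we have $\zeta^2/\rho^2=(e^\Lambda-e)/\Lambda$, and hence

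$$\zeta/\rho\le e^{\Lambda/2},\qquad e(1+\zeta/\rho)\ge e^{\Lambda/4}.\tag{1}$$

The second inequality is immediate for $\Lambda\le4$. For $\Lambda>4$, use $e^\Lambda-e\ge e^\Lambda/2$ and $\Lambda\le e^{\Lambda/2}$.

### 2.2 Stability and Bounds

A learner maps each training set $D$ to a bounded function $A_D:\mathcal X\to\mathbb R$.

**Definition 1 (Domain Stability and Accuracy).** A learner has *domain stability* $\beta$ if
$$|\ell(A_D,z)-\ell(A_{D^v},z)|\le\beta\quad\text{for all }D,\ D^v\text{ and }z.$$
It is *$(\alpha,\rho)$-accurate* if $\mathbb E R(A_D)\le R^*+\alpha$ for every $\rho$-close family.

**Remarks.** (a) This is the uniform stability of Bousquet and Elisseeff (2002), with a domain in place of a sample. It makes no distributional assumption. (b) The learner may know $\alpha$ and $\rho$, and its output need not lie in $\mathcal H$.

We start with the limit that applies to every learner.

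**Theorem 1 (Lower Bound).** *Let $c(p,y)=(1-yp)_+$ with $\mathcal Y=\{\pm1\}$, and suppose $k(x_0,x_0)=1$ for some $x_0$. If $EN\ge\alpha^{-2}$, every $(\alpha,\rho)$-accurate learner with domain stability $\beta$ satisfies*
$$\beta\gtrsim\min\Big\{1,\frac\tau{\alpha E}\Big\}.$$

**Proof.** Let $Q_\mu$ be the law on $\{x_0\}\times\{\pm1\}$ with label mean $\mu$. We have
$$JS(Q_\mu\|Q_{\mu'})\le\tfrac12KL(Q_\mu\|Q_0)+\tfrac12KL(Q_{\mu'}\|Q_0)\le\tfrac12(\mu^2+\mu'^2).$$
Thus every family with means in $[-\rho,\rho]$ is $\rho$-close.

Let $f_D$ be $A_D(x_0)$ clipped to $[-1,1]$. Since $f_D=1-\min\{2,c(A_D(x_0),1)\}$, we have $|f_D-f_{D'}|\le\beta\,d(D,D')$. If the domain means have average $\bar\mu$, the excess risk is at least $|\bar\mu|-\bar\mu f_D\ge0$.

*Step 1: two-point bounds.* Accuracy forces $\mathbb Ef_D\ge1/2$ when $\bar\mu\ge2\alpha$, and $\mathbb Ef_D\le-1/2$ when $\bar\mu\le-2\alpha$. Any coupling of two such families therefore has $\beta\,\mathbb E d(D,D')\ge1$.

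First take all means equal to $2\alpha$, or all equal to $-2\alpha$. Pinsker's inequality gives $TV(Q_{2\alpha}^N,Q_{-2\alpha}^N)\le\min\{1,3\alpha\sqrt N\}$, and we couple each domain maximally. Next, if $\rho\ge2\alpha$, give $\lceil2\alpha E/\rho\rceil$ domains the mean $\rho$, or the mean $-\rho$, and give the others mean zero. These two comparisons yield
$$\beta\gtrsim\min\Big\{1,\frac{\alpha+\rho+N^{-1/2}}{\alpha E}\Big\}.$$

Put $w=\min\{1,\zeta\}/6$. It remains to treat the case $w\ge\rho+N^{-1/2}$ and $\rho\le\alpha E$. In this case $\rho>\alpha$, $E\ge2$ and $L\ge N\zeta^2\ge36$.

*Step 2: two priors.* Let $n=\lceil22Nw^2\rceil\le23Nw^2\le L/\Lambda$. Let $p_0,\dots,p_n$ be the Lagrange weights for which $\sum_lp_lF(l\rho/n)=F(w)$ for every polynomial $F$ of degree at most $n$. By (1),
$$\sum_l|p_l|\le\sum_l\frac{(nw/\rho)^n}{l!\,(n-l)!}\le\Big(\frac{2ew}\rho\Big)^n\le e^{L/2}.$$
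For $j>n$, the interpolation remainder formula gives
$$\Big|w^j-\sum_lp_l(l\rho/n)^j\Big|\le\binom j{n+1}w^j\le(2w)^j.$$
The density of $Q_\mu^N$ with respect to $Q_0^N$ is $\sum_{S\subseteq[N]}\mu^{|S|}\prod_{j\in S}y_j$. By Cauchy–Schwarz and Parseval's identity,
$$\Big\|Q_w^N-\sum_lp_lQ^N_{l\rho/n}\Big\|_1^2\le\sum_{j>n}\binom Nj(2w)^{2j}\le\sum_{j>n}\Big(\frac{4eNw^2}j\Big)^j\le1.$$

The signed measure $\nu=\sum_lp_l\delta_{l\rho/n}-\delta_0$ thus has total mass zero, first moment $w$, and $\|\int Q_\mu^N\,d\nu\|_1\le3$. Its positive and negative parts $\nu_\pm$ have equal mass, at most $e^{L/2}$.

Put $\Gamma=1200\alpha$. Since $(\Gamma/w)e^{L/2}\le1200e^{-L/2}\le1$, we can complete $(\Gamma/w)\nu_\pm$ to probability measures $\pi_\pm$ on $[0,\rho]$ by adding equal mass at zero. Their means differ by $\Gamma$, and
$$TV\Big(\int Q^N_\mu\,d\pi_+,\int Q^N_\mu\,d\pi_-\Big)\le\frac{3\Gamma}{2w}.$$

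*Step 3: coupling.* Couple these two mixtures maximally to obtain domains $Z^\pm$, and draw their parameters $\mu^\pm$ from the respective posteriors. The label average of a domain estimates its parameter with mean squared error at most $1/N$. Treating the events $Z^+=Z^-$ and $Z^+\ne Z^-$ separately gives
$$\mathbb E(\mu^+-\mu^-)^2\le\frac4N+\rho^2\frac{3\Gamma}{2w}\le\frac4N+\frac32\rho\Gamma.$$

Take $E'=\lfloor E/2\rfloor\ge E/3$ independent copies. Let $M^\pm$ be the averages of their parameters, and let $H$ count the copies with $Z^+\ne Z^-$. Then $M^+-M^-$ has mean $\Gamma$ and variance at most $12\alpha^2+\frac92\alpha\Gamma\le\Gamma^2/16$. Also $\mathbb EH\le E\Gamma/w$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$,
$$\Gamma/2\le M^+-M^-\le3\Gamma/2\quad\text{and}\quad H\le4E\Gamma/w.\tag{2}$$

For $t\in[0,\rho]$, append to both collections the same $E'$ fresh domains drawn from $Q_{-t}$, and one from $Q_0$ if $E$ is odd. Let $f_t^\pm$ be the resulting clipped predictions, and put
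$$X_t^\pm=\frac{E'}E\big(|M^\pm-t|-(M^\pm-t)f_t^\pm\big).$$
Conditionally on its own parameters, each training set comes from a $\rho$-close family. Hence $\mathbb E[X_t^\pm\mid M^\pm]\le\alpha$, and
$$\sum_\pm\int_0^\rho\mathbb E\big[X_t^\pm\,\mathbf 1\{|M^\pm-t|\le3\Gamma/2\}\big]\,dt\le6\Gamma\alpha.\tag{3}$$

Suppose that $\beta\le w/(4E\Gamma)$. On the event (2) we then have $|f_t^+-f_t^-|\le1$. The interval $[M^-+\Gamma/8,\,M^+-\Gamma/8]$ lies in $[0,\rho]$ and has length at least $\Gamma/4$. For $t$ in this interval, both indicators equal one and
$$X_t^++X_t^-\ge\frac\Gamma{24}(2-f_t^++f_t^-)\ge\frac\Gamma{24}.$$
The left side of (3) is therefore at least $\Gamma^2/192>6\Gamma\alpha$, a contradiction. Thus $\beta\gtrsim w/(\alpha E)$. ∎

**Remarks.** (a) The rate $1/(\lambda EN)$ with $\lambda\asymp\alpha$ cannot hold after retraining. Step 1 already loses a factor of order $\sqrt N$ against it. (b) The term $\zeta$ arises because mixtures of slightly different domains can imitate a small fraction of very different ones.

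Next, we give each domain its own hypothesis and tie it to a common one:
$$\min_{h,h_1,\dots,h_E\in\mathcal B}\ \operatorname{avg}_i\big[\hat R_i(h_i)+\gamma\|h_i-h\|\big]+\lambda\|h\|^2.\tag{4}$$
The unsquared penalty is that of Duan and Wang (2023). Our learner returns the common hypothesis $h$.

**Theorem 2 (Group-Penalized SRM).** *Let $EN\ge16\alpha^{-2}$, $\lambda=\alpha/4$ and $\gamma=\alpha+12\rho+14\sqrt{\ln(8/\alpha)/N}$. Then (4) is $(\alpha,\rho)$-accurate and has domain stability $4\gamma/(\alpha E)$.*

**Proof.** A minimizer exists by weak compactness. Minimizing over $h_i$ turns the $i$-th bracket into a convex $\gamma$-Lipschitz function of $h$, so the common hypothesis is unique. Let $h,h'$ be the solutions for $D,D^v$. Adding their strong convexity inequalities gives $2\lambda\|h-h'\|^2\le2\gamma\|h-h'\|/E$. This proves the stability bound.

For accuracy, consider the SRM solution $\hat h$. There are subgradients $\phi(z)\in\partial\ell(\hat h,z)\subseteq\mathcal B$ whose sample average $\bar\phi$ satisfies $\langle\bar\phi+2\lambda\hat h,u-\hat h\rangle\ge0$ for all $u\in\mathcal B$. Averaging over repeated points, we may choose the function $\phi$ to depend only on the pooled multiset of samples. Let $\phi_i$ be its average over $Z_i$, and put $g_i=\phi_i-\bar\phi-2\lambda\hat h$. Then $\operatorname{avg}_ig_i=-2\lambda\hat h$, and
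$$\hat R_i(u)\ge\hat R_i(\hat h)+\langle g_i,u-\hat h\rangle\quad\text{for }u\in\mathcal B.$$

Let $V$ be the value of (4), let $\hat V=\hat R(\hat h)+\lambda\|\hat h\|^2$, and let $d_i=\|h_i-h\|\le2$. Taking $u=h_i$ gives
$$\hat V\ge V\ge\hat V+\lambda\|h-\hat h\|^2+\operatorname{avg}_i(\gamma-\|g_i\|)d_i.$$
It follows that $\operatorname{avg}_id_i\le(4/\gamma)\operatorname{avg}_i(\|g_i\|-\gamma/2)_+$.

Put $t=\sqrt{\ln(8/\alpha)}$, so that $\gamma/2=2\lambda+6\rho+7t/\sqrt N$. Since $\|g_i\|\le2\lambda+\operatorname{avg}_{i'}\|\phi_i-\phi_{i'}\|$, Jensen's inequality and Lemma 2 give
$$\mathbb E(\|g_i\|-\gamma/2)_+\le\frac{14}{\sqrt N}\int_t^\infty e^{-u^2}du\le\frac{7e^{-t^2}}{\sqrt N}.$$
Hence $\mathbb E\operatorname{avg}_id_i\le2e^{-t^2}=\alpha/4$.

Finally, $\hat R(h)\le V+\operatorname{avg}_id_i$ and $\mathbb EV\le R^*+\lambda$. Symmetrization and contraction give $\mathbb E\sup_{\mathcal B}(R-\hat R)\le2/\sqrt{EN}\le\alpha/2$. Adding these bounds proves accuracy. ∎

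**Remarks.** (a) The first and last paragraphs also show that SRM with $\lambda=\alpha/4$ is accurate and has domain stability $1/(\lambda E)$. This order is attained whenever it is below one. Indeed, in the example of Theorem 1, SRM predicts the pooled label average divided by $2\lambda$, clipped to $[-1,1]$. (b) We always have $\gamma\le C\tau\sqrt{\ln(1/\alpha)}$. If $N\ge\ln(1/\alpha)/(\alpha+\rho)^2$, then $\gamma\le C\tau$, so (4) is optimal.

To remove the remaining factor, we use the statistic $\Psi$ of Lemma 3. It estimates a mean $\mu$ from $N$ vectors, has norm $O(T)$ on every input, and has relative bias $(C\|\mu\|/T)^{\Omega(NT^2)}$.

**Theorem 3 (Matching Upper Bound).** *There is a universal constant $C_*\ge4$ such that, if $E\ge\alpha^{-C_*}$, some $(\alpha,\rho)$-accurate learner has domain stability $C\tau/(\alpha E)$.*

**Proof.** If $\tau=1$, use SRM. If $N\ge\alpha^{-3}$, use Theorem 2. Assume from now on that $\tau<1$ and $N<\alpha^{-3}$.

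*Step 1: parameters.* Put
$$\varepsilon=\alpha/32,\quad r=9\tau,\quad m=\lceil2N\tau^2\rceil,\quad T=C_1\tau,\quad\theta(u)=(20u/T)^{2m}.$$
For any prescribed $c_1\in(0,1/32]$, a sufficiently large constant $C_1$ ensures that $T\ge4\sqrt{m/N}$, that $4r\le T/20$, and that
$$\theta(4r)\le c_1,\qquad\theta\big(6(\rho+\varepsilon)\big)\le\frac{c_1\varepsilon}{\rho+\varepsilon}.\tag{5}$$
Only the last inequality needs an argument. If $\rho\le\alpha$, its right side is at least $c_1/33$, and its left side is at most $(120/C_1)^2$. If $\rho>\alpha$, its right side is at least $c_1\alpha/(33\rho)$. By (1) and $m\ge2L/\Lambda$, its left side is at most
$$\theta(12\rho)\le\frac{240e}{C_1}\Big(\frac\rho{e\tau}\Big)^{2m}\le\frac{240e}{C_1}e^{-m\Lambda/2}\le\frac{240e}{C_1}\cdot\frac\alpha\rho.$$
The universal constant $c_1$ will be fixed in Step 4. Let $\Psi$ and $b$ be given by Lemma 3 for these $m$ and $T$.

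*Step 2: smoothing.* Fix a smooth probability density supported in $[-1,1]$ and rescale it to $[-\varepsilon,\varepsilon]$. Convolve it with $c(\cdot,y)$ and with $u\mapsto(u-1)_+$, obtaining $\tilde c(\cdot,y)$ and $\omega$. Both are convex, 1-Lipschitz and within $\varepsilon$ of the original function. Their second and third derivatives are bounded by $C/\varepsilon$ and $C/\varepsilon^2$. Define
$$J(h,z)=\tfrac18\big[\tilde c(h(x),y)+\omega(\|h\|^2)+\varepsilon\|h\|^2\big],$$
with gradient
$$g(h,z)=\tfrac18\tilde c'(h(x),y)\,k_x+\tfrac14\big(\omega'(\|h\|^2)+\varepsilon\big)h.\tag{6}$$
On $3\mathcal B$ we have $\|g\|\le1$. On all of $\mathcal H$, the Hessian of $J(\cdot,z)$ lies between $(\varepsilon/4)I$ and $(C/\varepsilon)I$.

For a $\rho$-close family $\mathbf P$, put $\mu_i(h)=\mathbb E_{P_i}g(h,z)$ and $\mu=\operatorname{avg}_i\mu_i$. By strong convexity, $\mu$ is a bijection of $\mathcal H$ with $(4/\varepsilon)$-Lipschitz inverse. Lemma 1 gives $\|\mu_i-\mu\|\le3\rho$ on $3\mathcal B$.

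Let $U=\{h:\|\mu(h)\|\le\varepsilon\}$. By (6), $\|h\|>2$ implies $\|\mu(h)\|\ge3/8$, so $U\subseteq2\mathcal B$. By convexity, the expected value of $J$ at a point of $U$ exceeds its expected value at any point of $\mathcal B$ by at most $3\varepsilon$. Undoing the scaling and smoothing gives
$$R(h)\le R^*+28\varepsilon\quad\text{for }h\in U.\tag{7}$$

*Step 3: typical training sets.* For $h\in3\mathcal B$, write $g_{ij}=g(h,z_{ij})$ and $\bar g_i=N^{-1}\sum_jg_{ij}$. Define
$$G_D(h)=\operatorname{avg}_i\Psi(g_{i1},\dots,g_{iN}),\qquad S_D(h)=\operatorname{avg}_i\min\{1,\|\bar g_i\|^2/r^2\}.$$
Let $\bar G,\bar S$ be their expectations under $\mathbf P$, and put $\xi_D=G_D-\bar G$. Call $D$ *typical for* $\mathbf P$ if, on $2\mathcal B$,
$$\|\xi_D\|\le\varepsilon/16,\qquad\xi_D\text{ is }(\varepsilon/16)\text{-Lipschitz},\qquad|S_D-\bar S|\le1/8.$$
We show that this has probability at least $1-\varepsilon$. In this step, $K$ denotes quantities bounded by a universal power of $1/\alpha$. Note that $N$, $T$, $1/r$ and $1/\varepsilon$ are such quantities.

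We use Theorem 3 of Maurer (2016). If real functions $\psi_i$ and $\ell_2$-valued functions $\chi_i$ on a countable set satisfy $|\psi_i(s)-\psi_i(s')|\le\|\chi_i(s)-\chi_i(s')\|$, then, with independent uniform signs,
$$\mathbb E\sup_s\sum_i\epsilon_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,l}\epsilon_{il}\chi_i(s)_l.$$

Let $s=(h,u)$ range over a countable dense subset of $3\mathcal B\times\mathcal B$. By (6), the inner products $\langle g_{ij},g_{il}\rangle$ and $\langle u,g_{ij}\rangle$ are $K$-Lipschitz in the $2N+2$ coordinates
$$\|h\|^2,\qquad\langle u,h\rangle,\qquad h(x_{ij}),\quad u(x_{ij})\quad(j\le N).$$
By Lemma 3(c), so are the $i$-th summands of $\langle u,G_D(h)\rangle$ and of $\pm S_D(h)$. For each coordinate, the expected supremum of its signed sum over $i$ is at most $9\sqrt E$. Symmetrization, together with $\mathbb E|S_D(0)-\bar S(0)|\le E^{-1/2}$, now gives
$$\mathbb E\Big[\sup_{3\mathcal B}\|\xi_D\|+\sup_{3\mathcal B}|S_D-\bar S|\Big]\le K/\sqrt E.$$

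With probability at least $1-\varepsilon$, both suprema are at most $K/(\varepsilon\sqrt E)$. By (6) and Lemma 3(c), the second derivative of $\xi_D$ is bounded by $K$ on $3\mathcal B$. Taylor's formula with step $E^{-1/4}$ then bounds its first derivative on $2\mathcal B$ by $3KE^{-1/4}/\varepsilon$. All three conditions follow when $C_*$ is large enough.

*Step 4: $G_D$ has a zero in $U$.* Let $D$ be typical for $\mathbf P$. By Lemma 3(b),
$$F:=G_D-\mu=\operatorname{avg}_ib(\mu_i)+\xi_D.$$
We have $\|\mu_i\|\le\max\{2\|\mu\|,6\rho\}$. If $\|\mu\|\le2r$, then (5) gives $\|b(\mu_i)\|\le2c_1\|\mu\|+6c_1\varepsilon$. Therefore
$$\|F(h)\|\le\tfrac14\big(\|\mu(h)\|+\varepsilon\big)\quad\text{if }h\in2\mathcal B\text{ and }\|\mu(h)\|\le2r.\tag{8}$$

Now let $h,h'\in U$ and $\Delta=\|\mu(h)-\mu(h')\|$, so that $\|h-h'\|\le4\Delta/\varepsilon$. Gradients of smooth convex functions are co-coercive, which gives
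$$\operatorname{avg}_i\mathbb E_{P_i}\|g(h,z)-g(h',z)\|^2\le\frac C\varepsilon\langle\mu(h)-\mu(h'),h-h'\rangle\le\frac{C\Delta^2}{\varepsilon^2}.$$
Apply Lemma 1 to $g(h,\cdot)-g(h',\cdot)$ for each pair of domains, and average. We obtain
$$\operatorname{avg}_i\|\mu_i(h)-\mu_i(h')\|\le C\,\frac{\rho+\varepsilon}\varepsilon\,\Delta,$$
where $C$ does not depend on $C_1$. The vectors $\mu_i(h),\mu_i(h')$ have norm at most $3\rho+\varepsilon$. By (5), $\operatorname{avg}_ib(\mu_i)$ thus changes by at most $Cc_1\Delta$ between $h$ and $h'$. The term $\xi_D$ changes by at most $\Delta/4$. Choosing $c_1$ with $Cc_1\le1/4$, we get
$$\|F(h)-F(h')\|\le\tfrac12\|\mu(h)-\mu(h')\|\quad\text{for }h,h'\in U.\tag{9}$$
By (8) and (9), $-F\circ\mu^{-1}$ is a contraction of $\varepsilon\mathcal B$ into itself. Its fixed point gives a unique $h_D\in U$ with $G_D(h_D)=0$.

*Step 5: comparing zeros.* Let $D'$ be typical for a possibly different $\rho$-close family. Put $h=h_D$, $h'=h_{D'}$ and $n=d(D,D')$. We claim that
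$$\|h-h'\|\le\beta n,\qquad\text{where }\beta=\frac{32T}{\varepsilon E}.\tag{10}$$
Since $\|h-h'\|\le4$, we may assume $n<E/2$.

Treat $h'$ as a fixed point. Under the family of $D'$, we have $\mathbb E\|\bar g_i\|^2\le(\varepsilon+3\rho)^2+1/N\le r^2/9$ at this point. So $S_{D'}(h')\le1/9+1/8<1/4$, and hence $S_D(h')<3/4$.

Under $\mathbf P$, similarly, $\mathbb E\|\bar g_i-\mu(h')\|^2\le r^2/9$. If $\|\mu(h')\|\ge2r$, Chebyshev's inequality would give $S_D(h')\ge8/9-1/8>3/4$. Therefore $\|\mu(h')\|<2r$.

If $h'\in U$, then (9) gives $\|G_D(h')\|\ge\frac12\|\mu(h)-\mu(h')\|$. If $h'\notin U$, then (8) gives $\|G_D(h')\|\ge\varepsilon/2$. In both cases,
$$\frac\varepsilon8\|h-h'\|\le\|G_D(h')\|=\|G_D(h')-G_{D'}(h')\|\le\frac{4Tn}E,$$
where the last inequality is Lemma 3(a). This proves (10). Taking $n=0$ shows that $h_D$ does not depend on the family for which $D$ is typical.

*Step 6: extension.* Let $\mathcal T$ consist of the training sets that are typical for some $\rho$-close family. Following McShane (1934), define $A_D(x)$ for every $D$ by clipping
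$$\inf_{D'\in\mathcal T}\big[h_{D'}(x)+\beta\,d(D,D')\big]$$
to $[-2,2]$. Replacing one domain changes each prediction by at most $\beta\le C\tau/(\alpha E)$. By (10), $A_D=h_D$ on $\mathcal T$. The excess risk never exceeds $3$, so (7) and Step 3 bound its expectation by $28\varepsilon+3\varepsilon\le\alpha$. ∎

**Remarks.** (a) Step 4 uses the JS distance through Lemma 1, which controls a difference of means by a second moment. Total variation alone does not give that estimate. (b) The size of $E$ enters the construction only in Step 3.

We can now state the main result. Let $\beta_{\rm opt}$ be the infimum of the domain stability over $(\alpha,\rho)$-accurate learners, in the worst case over the kernels and losses of Section 2.1.

**Theorem 4 (Optimal Domain Stability).** *For every $N\ge1$, $0\le\rho\le1$, $0<\alpha\le1/4$ and $E\ge\alpha^{-C_*}$,*
$$\beta_{\rm opt}\asymp\frac\tau{\alpha E}.$$
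*Under the weaker condition $EN\ge16\alpha^{-2}$, the ratio of $\beta_{\rm opt}$ to $\min\{1,\tau/(\alpha E)\}$ lies between $1/C$ and $C\sqrt{\ln(1/\alpha)}$.*

**Proof.** If $E\ge\alpha^{-C_*}$, then $\tau/(\alpha E)\le1$, and Theorems 1 and 3 match. The second statement follows from Theorems 1 and 2, since a learner with values in $\mathcal B$ also has domain stability $2$. ∎

**Remarks.** (a) For $\rho\le\alpha$, the optimum has order $\frac1E+\frac1{\alpha E\sqrt N}$. (b) The effects of sampling noise and heterogeneity do not simply add. When they have the same size, $\tau$ can exceed $\alpha+\rho+N^{-1/2}$ by an unbounded factor.

### 2.3 Application

Take $\alpha=1/N$ with $N$ large and $E\ge N^{C_*}$. The table gives the order of $E\beta$.

| Heterogeneity | SRM | Bound for (4) | Optimum |
|---|---|---|---|
| $\rho\le N^{-1/2-a}$, fixed $a>0$ | $N$ | $\sqrt{N\ln N}$ | $\sqrt N$ |
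| $\rho=N^{-1/2}$ | $N$ | $\sqrt{N\ln N}$ | $\sqrt{N\ln N/\ln\ln N}$ |
| $\rho\ge\sqrt{(\ln N)/N}$ | $N$ | $\rho N$ | $\rho N$ |

Our upper bounds control the prediction at every input, including inputs that occur only in a target domain. If an adversary sees $D$ and replaces $n$ domains to form $\tilde D$, no prediction moves by more than $n\beta$.

Let $R_{\rm tar}$ be the average risk over finitely many target domains. Let $\rho_{\rm tar}$ be the average of $d_{JS}$ over source–target pairs. For our learners and every $h\in\mathcal B$, we have $|\ell(A_D,z)-\ell(h,z)|\le3$. Applying Lemma 1 to this difference gives
$$\mathbb ER_{\rm tar}(A_{\tilde D})\le\min_{\mathcal B}R_{\rm tar}+\alpha+n\beta+9\rho_{\rm tar}.$$

### 2.4 Discussion

**Stability.** Zheng (2026) compares the empirical risks of one hypothesis $h$ on $D$ and $D^v$. The best constant in that definition is $(\sup_z\ell(h,z)-\inf_z\ell(h,z))/E$, as one sees by filling a domain with copies of one point. It does not involve $N$, which is why we study retraining. Our proofs use none of that paper's theorems.

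**Scaling.** For a $\sigma$-Lipschitz loss, a kernel with $k(x,x)\le\kappa^2$ and a ball of radius $B$, the results apply to $\alpha/(\sigma\kappa B)$ and $\beta/(\sigma\kappa B)$.

**Previous works.** The argument of Bousquet and Elisseeff (2002) gives domain stability of order $1/(\alpha E)$. Chakraborty et al. (2026) study minimax estimation under stability to the replacement of one i.i.d. sample. Step 1 of Theorem 1 uses their coupling argument, with the batch total variation estimate also used by Qiao and Valiant (2018).

The closest upper bound we know is due to Ghazi et al. (2023). For identically distributed users, they show that deleting one user moves the regularized minimizer by $\tilde O(1/(\lambda E\sqrt N))$ with high probability. Our bounds cover arbitrary replacements on every training set and allow different distributions. Theorem 4 also determines the logarithmic factor. Lemma 2 adapts their random allocation argument. Duan and Wang (2023) introduced the penalty in (4) for adaptive multi-task estimation and analyzed it through infimal convolution. Their recommended penalty grows with the square root of the dimension.

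Several other tools are borrowed. Priors built from polynomial approximation go back to Lepski et al. (1999). The product in Lemma 3 is a Hilbert-space version of the product $\prod_j(1+\mathrm itX_j)$ of McLeish (1974), and we differentiate it by a classical central difference formula. Lipschitz extension from well-behaved inputs is standard in differential privacy (Kasiviswanathan et al., 2013).

**Limitations.** The exponent $C_*$ is large and has not been optimized. Below that threshold, a gap of at most $O(\sqrt{\ln(1/\alpha)})$ remains in general. The learner of Theorem 3 may leave $\mathcal H$ on atypical training sets, and we give no efficient implementation of it. Program (4) is convex and always returns an element of $\mathcal B$. Both learners need an upper bound on $\rho$.

## 3 Related Works

**Empirical Methods:** DG methods include invariant risk minimization (Arjovsky et al., 2019) and group distributionally robust optimization (Sagawa et al., 2020). Gulrajani and Lopez-Paz (2021) found pooled empirical risk minimization to be a strong baseline. We keep its statistical target and limit the influence of each domain.

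**Theoretical Methods:** Stability characterizes learnability in the general learning setting (Shalev-Shwartz et al., 2010). Nguyen-Cung and Nguyen (2026) removed a logarithmic factor from its generalization bounds. Replacing a block of samples is also the neighboring relation of user-level privacy, where clipping at scale $\tilde O(N^{-1/2})$ is a basic tool (Levy et al., 2021). Cummings et al. (2022) study private mean estimation with heterogeneous users, and Kamath et al. (2023) study the bias that privacy forces.

## 4 Conclusion

More samples per domain can reduce a learner's dependence on each domain, although SRM does not use them for this purpose. With polynomially many domains, the best stability at excess risk $\alpha$ has order $\tau/(\alpha E)$. It contains a logarithmic factor that appears when heterogeneity is close to the level of sampling noise. Whether an efficient learner attains this order whenever $EN\gtrsim\alpha^{-2}$ remains open.

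## Appendix A

This appendix proves the three lemmas used above.

### A.1 Lemmas

**Lemma 1 (Means under JS Shift).** *For every bounded function $f$ with values in a Hilbert space,*
$$\|\mathbb E_Pf-\mathbb E_Qf\|\le2\,d_{JS}(P,Q)\sqrt{\mathbb E_P\|f\|^2+\mathbb E_Q\|f\|^2}.$$
*In particular, $TV(P,Q)\le\sqrt2\,d_{JS}(P,Q)$.*

**Proof.** Let $p,q$ be the mass functions. Apply $(1+u)\ln(1+u)+(1-u)\ln(1-u)\ge u^2$ with $u=(p-q)/(p+q)$. This gives the standard bound $\sum(p-q)^2/(p+q)\le4\,JS(P\|Q)$. The first claim follows by Cauchy–Schwarz. For the second, take $f=\operatorname{sign}(p-q)$. ∎

**Lemma 2 (Domain Averages of a Pooled Function).** *Let $\mathbf P$ be $\rho$-close. Let $\phi:\mathcal Z\to\mathcal B$ depend on $D$ only through its pooled multiset, and put $\phi_i=N^{-1}\sum_j\phi(z_{ij})$. For all $i,i'$ and $t\ge1$,*
$$\mathbb P\big(\|\phi_i-\phi_{i'}\|>6\rho+7t/\sqrt N\big)\le2e^{-t^2}.$$

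**Proof.** Assume $i\ne i'$. Condition on the other domains and on the unordered pairs $\{z_{ij},z_{i'j}\}$, each listed according to a fixed order of $\mathcal Z$. This determines $\phi$. We can then write $\phi_i-\phi_{i'}=N^{-1}\sum_j\epsilon_ju_j$, where the $u_j$ are fixed and $\|u_j\|\le2$. The signs $\epsilon_j$ record the orientations of the pairs and are conditionally independent. For a tied pair, use a fair sign.

Let $\bar\epsilon_j$ be the conditional mean of $\epsilon_j$. It depends only on the $j$-th pair, so the $\bar\epsilon_j$ are independent. By Lemma 1,
$$\mathbb E|\bar\epsilon_j|=TV(P_i\otimes P_{i'},P_{i'}\otimes P_i)\le2\sqrt2\rho.$$
By Hoeffding's inequality, with probability at least $1-e^{-t^2}$,
$$\Big\|\frac1N\sum_j\bar\epsilon_ju_j\Big\|\le\frac2N\sum_j|\bar\epsilon_j|\le4\sqrt2\rho+\frac{\sqrt2\,t}{\sqrt N}.$$
The norm of $N^{-1}\sum_j(\epsilon_j-\bar\epsilon_j)u_j$ has conditional mean at most $2/\sqrt N$, and one sign changes it by at most $4/N$. By McDiarmid's inequality, it is at most $(2+\sqrt8\,t)/\sqrt N$ with probability at least $1-e^{-t^2}$. Add the two bounds. ∎

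**Lemma 3 (A Bounded, Nearly Unbiased Mean).** *Let $m\ge1$ be an integer and let $T\ge4\sqrt{m/N}$. There are polynomial maps $\Psi:\mathcal B^N\to\mathcal H$ and $b:\mathcal H\to\mathcal H$ with the following properties.*

*(a) $\|\Psi\|\le2T$.*

*(b) If $g_1,\dots,g_N\in\mathcal B$ are independent with common mean $\mu$, then $\mathbb E\Psi=\mu+b(\mu)$. Moreover, $b(0)=0$, and $b$ is $(20u/T)^{2m}$-Lipschitz on $u\mathcal B$ for every $u\le T/20$.*

*(c) Put $K_0=2N^2(1+T)^4$. The first two derivatives of $\Psi$, with the maximum norm on $\mathcal H^N$, are bounded by $K_0$. Also, $\Psi=\sum_jw_jg_j$, where each $w_j$ is bounded by $K_0$ and is a $K_0$-Lipschitz function of the Gram matrix of $(g_j)$ in the maximum norm.*

**Proof.** On $\mathbb R\oplus\mathcal H$, define $W(g)(a,v)=(-\langle g,v\rangle,ag)$. This operator is linear in $g$, is skew-adjoint, and has norm $\|g\|$. Thus $\|I+tW(g)\|\le\sqrt{1+t^2}$ for $g\in\mathcal B$. Put
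$$(a_0,v_0)=(1,0),\qquad(a_j(t),v_j(t))=(I+tW(g_j))(a_{j-1}(t),v_{j-1}(t)).$$
Any product of at most $N$ of these factors has norm at most $e^{Nt^2/2}$. The derivative of $v_N$ at zero is $\sum_jg_j$, and we approximate it by finite differences.

Let $\eta=1/(NT)$ and $\mathsf Sf(t)=(f(t+\eta)-f(t-\eta))/2$. Write $\operatorname{arsinh}u=\sum_{l\ge0}q_lu^{2l+1}$, so that $\sum_l|q_l|=\arcsin1=\pi/2$. Define
$$\mathcal Df=\sum_{l<m}q_l(\mathsf S^{2l+1}f)(0),\qquad\Psi=T\,\mathcal Dv_N.$$
On polynomials, $\mathsf S=\sinh(\eta\,d/dt)$. Hence $\mathcal Df=\eta f'(0)$ whenever $\deg f\le2m$.

Let $V_n$ be a sum of $n$ independent uniform signs. Then $\|\mathsf S^nf(0)\|\le\mathbb E\|f(\eta V_n)\|$. For $n\le2m$, we have $|\eta V_n|\le T$, and the sub-Gaussian bound gives
$$\mathbb Ee^{N\eta^2V_n^2}\le(1-2nN\eta^2)^{-1/2}\le\sqrt{4/3}.$$
Consequently,
$$\|f(t)\|\le Me^{Nt^2}\text{ for }|t|\le T\quad\Longrightarrow\quad\|\mathcal Df\|\le2M.\tag{11}$$
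This proves (a).

For (b), independence gives $\mathbb E(a_N,v_N)=(I+tW(\mu))^N(1,0)$, so
$$\mathbb Ev_N(t)=\sum_{l\ge0}(-1)^l\binom N{2l+1}t^{2l+1}\|\mu\|^{2l}\mu.$$
The operator $T\mathcal D$ sends the term $l=0$ to $\mu$ and annihilates the terms $1\le l<m$. Thus $b(\mu)=\sum_{l\ge m}b_l\|\mu\|^{2l}\mu$. With $p=2l+1>2m$,
$$|b_l|\le T\,\frac{N^p}{p!}\,\frac\pi2(2m\eta)^p\le\frac\pi2e^pT^{-2l}.$$
The derivative of $\|\mu\|^{2l}\mu$ has norm $p\|\mu\|^{2l}$, and $\frac\pi2pe^p\le10^{2l}$ for $l\ge1$. On $u\mathcal B$, the derivative of $b$ therefore has norm at most $\sum_{l\ge m}(10u/T)^{2l}\le(20u/T)^{2m}$.

For (c), the product rule bounds the first two derivatives of $v_N(t)$ in $(g_j)$ by $N|t|e^{Nt^2/2}$ and $N^2t^2e^{Nt^2/2}$. Then (11) gives the derivative bounds. Since $v_N=t\sum_ja_{j-1}g_j$, we can take $w_j=T\mathcal D[t\,a_{j-1}(t)]$, and (11) gives $|w_j|\le2T^2$.

Finally, suppose that the Gram matrices of $(g_j)$ and $(\tilde g_j)$ differ entrywise by at most $\Delta$. Let $\tilde a_j$ be the scalars generated by $(\tilde g_j)$. The pairs $(\tilde a_j,\ t\sum_{l\le j}\tilde a_{l-1}g_l)$ satisfy the recursion for $(g_j)$, except for an error in the first coordinate. At step $j$, this error has size
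$$t^2\Big|\sum_{l<j}\tilde a_{l-1}\big(\langle g_j,g_l\rangle-\langle\tilde g_j,\tilde g_l\rangle\big)\Big|\le Nt^2e^{Nt^2/2}\Delta.$$
Propagating at most $N$ such errors gives $|a_j-\tilde a_j|\le N^2t^2e^{Nt^2}\Delta$. By (11), $|w_j-\tilde w_j|\le2N^2T^4\Delta$. ∎
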